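\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Cop}{\mathcal C}
\newcommand{\I}[1]{\mathbf 1\{#1\}}
\newcommand{\Hs}{(\mathcal H_*)}
\newcommand{\Slo}{\underline S}
\newcommand{\Sup}{\overline S}

\title{Comparing net survival when the dependence between death causes is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Net survival serves to compare groups of cancer patients who face different background mortalities, without using causes of death.
Existing tests need the copula that links the causes, and can lose their level when it is wrong.
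We show that this copula need not be known.
We assume that two groups share one arbitrary copula, that net survival is homogeneous within each group, and that censoring is independent given the covariates.
We construct a test of the order of the two net survival probabilities at a given time. Its level holds for every sample size, every life table and every patient-specific censoring law.
If overall survival is bounded below, censoring hazards are bounded and the copula is not flat in its first argument, the test detects any difference above a constant multiple of an explicit number, computed from the life tables alone.
We prove that, over unrestricted net survival curves, no test valid for all copulas improves on this number by more than a constant factor, whatever the cohort.
The number is of order $n^{-1/2}$ when the distributions of expected survival in the two groups overlap, and does not vanish when their supports are separated.
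The test rests on new estimators that pass the weight of a censored patient to neighbours in expected survival.
We also give confidence intervals for the time at which one group reaches the net survival of the other, and a version of the test that withstands order-preserving errors in the life tables, if they are common to both groups.
\end{abstract}

\section{Introduction}

Cancer registries record when their patients die, but seldom give a reliable cause.
Relative survival methods make up for this with population life tables. They report net survival, the distribution of the time to death from the cancer alone.
Its purpose is comparison between sexes, regions or periods, whose patients do not run the same risk of dying from something else.
The standard tools are the Pohar Perme estimator \cite{PSE} and the associated log-rank-type test \cite{GCBG}.

We use the notation of Laverny, Graff\'eo and Giorgi \cite{LGG}.
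Patient $i$ has a time $E_i$ to death from the cancer, a time $P_i$ to death from other causes and a censoring time $C_i$.
With $O_i=E_i\wedge P_i$, we observe $T_i=O_i\wedge C_i$, $\Delta_i=\I{O_i\le C_i}$ and covariates.
All probabilities are conditional on the covariates unless stated otherwise.
The life table gives the \emph{expected survival} $v_i(t)=\Prob(P_i>t)$, a known continuous curve going from $1$ to $0$.
The patients form two groups $G_1$ and $G_2$, with unknown net survival functions $S_1$ and $S_2$ that satisfy $S_g(0)=1$.

The standard tools assume that $E_i$ and $P_i$ are independent.
In \cite{LGG}, the independence copula $\Pi(u,v)=uv$ is replaced by any \emph{known} copula, and both tools are generalized. See \cite{ALF} for a parametric approach.
The simulations of \cite{LGG} also reveal a serious obstacle.
When the groups have different life tables and the copula is misspecified, a test of nominal level $5\%$ rejects a true null hypothesis in up to $80\%$ of the samples.
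When the assumed copula is $\Pi$, the figure still reaches $29\%$.
Having no means to select the copula, the authors leave their comparison of colorectal tumor locations undecided.

This raises the question that we study: can net survival be compared without choosing a copula, and at what price?
Our model is the following.
\begin{quote}
$\Hs$: The triples $(E_i,P_i,C_i)$ are independent, each $C_i$ is independent of $(E_i,P_i)$, and there is an unknown copula $\Cop$ such that
\begin{equation}\label{eq:model}
\Prob(E_i>s,\,P_i>t)=\Cop\big(S_g(s),v_i(t)\big),\qquad i\in G_g,\ g\in\{1,2\}.
\end{equation}
\end{quote}
As in \cite{LGG}, net survival is homogeneous within a group.
The copula is shared by the groups but otherwise arbitrary, and may be singular.
The law of $C_i$ is unknown and may be different for every patient.

Competing risks are not identifiable in general \cite{Tsiatis}.
Known remedies include fixing the copula \cite{ZK}, parametric models \cite{CVK}, and exclusion restrictions with Archimedean copulas \cite{HLW,Tedesco}.
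Closer to our aim, Lo and Wilke \cite{LW} show that the sign of a covariate effect is often identified under an unknown common copula. Shih, Lo and Wilke \cite{SLW} identify and consistently estimate ratios of covariate effects under an exclusion restriction.
Without censoring, our problem at a single time is one of testing with a monotone confounder. Hore, Soloff, Barber and Samworth \cite{HSBS} solve such problems in finite samples with ordered matched pairs.
Inference that is optimal for a given design under Lipschitz constraints is developed by Armstrong and Koles\'ar \cite{AK}, also without censoring.
We know of no test for net survival that is valid under an unknown copula, and of no lower bound for this problem.

We provide such a test, and show that its detection rate is optimal.
Let $\mu(\varepsilon)$ be the largest number of disjoint pairs, with one patient from each group, whose expected survivals at the time of interest differ by at most $\varepsilon$.
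Let $\rho$ be the scale at which $\rho^2\mu(\rho)$ reaches $\ln(1/\alpha)$.
Our test has level $\alpha$ under $\Hs$ alone.
Suppose in addition that overall survival is bounded below, that censoring hazards are bounded, and that $\Cop$ is not flat in its first argument. The test then detects differences of order $\rho$ with probability $1-\alpha$.
When the net survival curves are unrestricted, no valid test achieves this below $\rho/8$.
These bounds hold for each fixed cohort.
When the expected survivals of the groups overlap, $\rho$ is of order $n^{-1/2}$, so that neither the unknown copula nor the unknown censoring laws slow the rate.

The main difficulty is censoring.
Patients with the same expected survival at five years need not have the same hazard before then, so the Kaplan--Meier estimator is biased within matched sets.
Nor can we estimate the censoring laws, since they may depend on many covariates without any smoothness. In general this situation rules out uniform inference \cite{RR}.
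We overcome it with a monotone variant of Efron's redistribution to the right \cite{Efron}.
Redistributing to similar patients is an idea of Malani \cite{Malani}. What is new here is that the direction of redistribution fixes the sign of the bias, and that the bias is small enough for the parametric rate however the curves $v_i$ cross.

Section~\ref{sec:main} constructs the test and states its optimality.
Section~\ref{sec:designs} evaluates $\rho$ in typical designs, Section~\ref{sec:appli} gives applications, and Section~\ref{sec:discussion} discusses the limits of the results.

\section{Comparing net survival under $\Hs$}\label{sec:main}

All proofs are in Appendix~\ref{apx}.
Fix one horizon $t_g>0$ for each group. Usually $t_1=t_2$, but distinct horizons will be useful later.
Put
\[
u_g=S_g(t_g),\qquad \gamma=u_2-u_1,\qquad z_i=v_i(t_g)\quad(i\in G_g).
\]
We test $(H_0):\gamma\le0$ against $\gamma>0$. Exchanging the groups gives the opposite test.

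A copula is non-decreasing and $1$-Lipschitz in each argument \cite{Nelsen}, and our test uses nothing else.
By \eqref{eq:model}, the overall survival of patient $i\in G_g$ is
\begin{equation}\label{eq:p}
p_i(s)=\Prob(O_i>s)=\Cop\big(S_g(s),v_i(s)\big).
\end{equation}
Under $(H_0)$, a patient of $G_2$ is therefore no more likely to reach the horizon than a patient of $G_1$ with the same $z_i$.

\subsection{Estimation within a block}

A \emph{block} is a set $I$ of $m$ patients of one group $G_g$, chosen from the covariates.
We want to estimate their probability of reaching $t_g$ when their values $z_i$ are close.

The Kaplan--Meier estimator fails at this, even without excess mortality.
Take two equally frequent types of patients, both with $z_i=1/2$.
Deaths occur before $t_g/2$ in the first type and after $t_g/2$ in the second.
If patients of the first type are censored at $t_g/2$ with probability $1/2$, the estimator converges to $\frac34\cdot\frac35=0.45$.
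The weight of a censored patient should go to those who resemble that patient \emph{at the time of censoring}.

\begin{definition}[Relay estimators]\label{def:relay}
Fix an integer $K\ge1$.
At time $s$, the \emph{upward} order ranks the patients of $I$ by increasing $v_i(s)$, with ties broken by index. The \emph{downward} order is its reverse.
Choose one of the two directions, give each patient weight $1$, and let time run.
\begin{enumerate}[(i)]
\item When a patient dies, the weight of that patient is destroyed.
\item When patient $i$ is censored at a time $s<t_g$, the weight of $i$ is cut into $K$ equal shares.
One share goes to each of the first $K$ patients $j\in I$ who follow $i$ in the order at time $s$ and have $T_j>s$.
If there are fewer than $K$ such patients, the remaining shares go to a \emph{reserve}.
\end{enumerate}
The surviving weight is the weight held at the end by patients with $T_i>t_g$, or with $T_i=t_g$ and $\Delta_i=0$.
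We set
\begin{align*}
\Slo_K(I)&=m^{-1}\times\text{surviving weight, in the upward relay},\\
\Sup_K(I)&=m^{-1}\times\text{(surviving weight $+$ reserve), in the downward relay}.
\end{align*}
\end{definition}

Both estimators lie in $[0,1]$.
The upward relay is the pessimistic one. Of two patients with the same final survival probability, the one who has run less risk so far has more risk ahead.

\begin{lemma}[Sign of the bias]\label{lem:sign}
Under $\Hs$, for every block $I\subset G_g$ and every $K$,
\[
\Ex\,\Slo_K(I)\le\max_{i\in I}p_i(t_g)\qquad\text{and}\qquad\Ex\,\Sup_K(I)\ge\min_{i\in I}p_i(t_g).
\]
\end{lemma}

This is all that the level of the test requires.
For its power we use three conditions, with constants $c\in(0,1/2]$ and $\lambda>0$.
For $g\in\{1,2\}$ and all $i\in G_g$:
\begin{enumerate}[(R1)]
\item $p_i(t_g)\ge c$;
\item on $[0,t_g)$, the time $C_i$ has a hazard rate, which is at most $\lambda/t_g$;
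\item $|\Cop(u_2,z_i)-\Cop(u_1,z_i)|\ge c\,|u_2-u_1|$.
\end{enumerate}
Condition (R2) imposes no relation between the censoring laws of different patients.
Condition (R3) says that a difference in net survival has an effect on overall survival. It holds, for example, if $\Cop$ has a density bounded below by $d$ and $d z_i\ge c$.
Patients whose date of diagnosis prevents follow-up until $t_g$ violate (R2), but they are recognized from their covariates. They can be set aside beforehand, as can those with a very small $z_i$, and all results then apply to the remaining cohort.

\begin{lemma}[Accuracy]\label{lem:acc}
Assume $\Hs$, \textup{(R1)} and \textup{(R2)}, and let $K\ge K_0=\lceil8\lambda e^{\lambda}/c\rceil$.
Let $I\subset G_g$ be a block of size $m$, and let $z\in[0,1]$ satisfy $|z_i-z|\le h$ for all $i\in I$.
If $\widehat S$ is either $\Slo_K(I)$ or $\Sup_K(I)$, and $e=\widehat S-\Cop(u_g,z)$, then
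\[
|\Ex e|+\Ex e^2\le a_1\Big(h+\frac1m\Big),
\]
where $a_1$ depends only on $c$, $\lambda$ and $K$.
\end{lemma}

The important point is that the bias due to censoring is of order $1/m$, far below the standard deviation bound $m^{-1/2}$.
It can therefore be tolerated in an average over $m$ blocks.

\subsection{A copula-free test}

Fix $\alpha\in(0,1/10]$ and let $\ell=\lceil\ln(1/\alpha)\rceil$.

\begin{definition}[Overlap scale]\label{def:rho}
Let $\mu(\varepsilon)$ be the largest number of disjoint pairs $(i,j)\in G_1\times G_2$ with $|z_i-z_j|\le\varepsilon$.
Let $m$ be the largest positive integer such that $\mu(1/m)\ge\ell m^2$, or $m=0$ if there is none.
The \emph{overlap scale} of the cohort is $\rho=1/(m+1)$.
\end{definition}

This number is known before any death is observed.
If $m\ge1$, use the covariates to choose $\ell m^2$ disjoint pairs at distance at most $1/m$.
Sort them by the value $z_i$ of their member in $G_1$, and cut the list into $\ell m$ consecutive batches of $m$ pairs.
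Batch $b$ gives two blocks $I_{1,b}\subset G_1$ and $I_{2,b}\subset G_2$. Put
\[
d_b=\Big(\max_{j\in I_{2,b}}z_j-\min_{i\in I_{1,b}}z_i\Big)_+,\qquad
D_{b,K}=\Slo_K(I_{2,b})-\Sup_K(I_{1,b})-d_b.
\]

\begin{definition}[Relay test]\label{def:test}
Let
\[
Q_K=\prod_{b=1}^{\ell m}\Big(1+\frac{D_{b,K}}4\Big),\qquad Q=\sum_{K=1}^m\frac{Q_K}{K(K+1)},
\]
with $Q=0$ if $m=0$. The \emph{relay test} rejects $(H_0)$ when $Q\ge1/\alpha$.
\end{definition}

Products of this form are standard in testing by betting \cite{WR}.
They spare us any estimation of variances. Averaging over $K$ frees the test from the constants $c$ and $\lambda$.

\begin{theorem}[Level]\label{thm:level}
Under $\Hs$ and $(H_0)$, we have $\Ex Q\le1$.
Hence the relay test rejects with probability at most $\alpha$, for every sample size, copula, life table and family of censoring laws.
\end{theorem}

\subsection{Power and optimality}

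\begin{theorem}[Power]\label{thm:power}
There is a constant $a$, depending only on $c$ and $\lambda$, such that under $\Hs$, \textup{(R1)--(R3)} and $\gamma>0$,
\[
\Prob(Q<1/\alpha)\le\exp\Big\{\ell\Big(a-\frac{c\gamma}{16\rho}\Big)\Big\}.
\]
In particular the power is at least $1-\alpha$ when $\gamma\ge A\rho$, where $A=16(a+1)/c$.
\end{theorem}

The converse holds in a much smaller model.
Let $\mathcal M_0(\eta)$ consist of the models in $\Hs$ that have no censoring, a copula density between $1-\eta$ and $1+\eta$, and $u_1=u_2$. When $t_1=t_2$, we even require $S_1=S_2$.
Let $\mathcal M_1(\gamma)$ consist of those that have no censoring, $\Cop=\Pi$, $u_1=1/2$ and $u_2=1/2+\gamma$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\varepsilon,\eta\in(0,1]$ and $0<\gamma\le\eta\varepsilon/8$.
\begin{enumerate}[(i)]
\item For every cohort and every test,
\[
\sup_{\mathcal M_0(\eta)}\Prob(\text{reject})+\sup_{\mathcal M_1(\gamma)}\Prob(\text{accept})\ge1-\sqrt{1-e^{-9\gamma^2\mu(\varepsilon)}}.
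\]
\item Suppose that $z_i\le1-\varepsilon$ for all $i$. If $\mathcal M_0(\eta)$ is enlarged to allow one copula per group, the left-hand side is at least $1$.
\end{enumerate}
\end{theorem}

Part (i) shows that a small fixed uncertainty around independence is already as harmful as complete ignorance, up to a constant.
Part (ii) shows that the assumption of a shared copula cannot simply be dropped.

Define the \emph{detection boundary} $\gamma^*$ of the cohort as the infimum of the $\gamma_0>0$ for which some test has both of the following properties. Its level is $\alpha$ under $\Hs$ and $(H_0)$. Its power is at least $1-\alpha$ in every model of $\Hs$ that satisfies (R1)--(R3) and $\gamma\ge\gamma_0$.

\begin{corollary}[Minimax optimality for every cohort]\label{cor:minimax}
For every $\alpha\in(0,1/10]$ and every cohort with $z_i\ge2c$ for all $i$,
\[
\rho/8\le\gamma^*\le A\rho,
\]
where $A$ depends only on $c$ and $\lambda$. The relay test attains the upper bound.
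\end{corollary}

Thus the group sizes, the covariates, their dimension and the life tables affect the order of $\gamma^*$ only through $\rho$.

\section{Study of typical designs}\label{sec:designs}

We now let the covariates be random.
Each group has $n$ patients, and the $z_i$ are independent, with law $F_g$ in group $g$.
Let $\omega$ be the mass common to $F_1$ and $F_2$, that is, one minus their total variation distance.

\begin{proposition}[Three regimes]\label{prop:designs}
Fix $\alpha\in(0,1/10]$.
\begin{enumerate}[(i)]
\item \emph{Overlapping groups.} If $\omega>0$ and $n\ge(8/\omega)^4$, then with probability at least $1-e^{-\omega^2n/16}$,
\[
\frac1{1+\sqrt{n/\ell}}\le\rho\le\sqrt{\frac{2\ell}{\omega n}}.
\]
\item \emph{Adjacent groups.} Suppose that the supports of $F_1$ and $F_2$ are two intervals meeting in one point, on which the densities are bounded above and away from zero. With probability tending to one, $\rho$ lies between two constant multiples of $n^{-1/3}$.
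\item \emph{Separated groups.} Suppose that the supports are at distance $d>0$, and let $0<\gamma<d/8$. For every $n$, a test of level $\alpha$ under $\Hs$ has worst-case power at most $\alpha$ over $\mathcal M_1(\gamma)$.
\end{enumerate}
\end{proposition}

In the first regime, the rate $n^{-1/2}$ could not be improved even if $\Cop=\Pi$ were known and there were no censoring.
The condition $\omega>0$ concerns expected survival only, and the covariates themselves need not overlap.

This matters for the second simulation scenario of \cite{LGG}, where misspecified tests fail.
Its groups are aged 35 to 65 and 65 to 75, and both mix sexes and years of diagnosis.
A woman just above 65 usually has a better expected survival than a man just below.
Whenever such patients give a common part to $F_1$ and $F_2$, the first regime applies, although the age ranges are disjoint.

\section{Applications}\label{sec:appli}

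\paragraph{Crossing curves and strata}
Apply the test in both directions at $N$ common horizons, each time at level $\alpha/(2N)$.
By Theorem~\ref{thm:level}, with probability at least $1-\alpha$ every sign declared for $S_2-S_1$ is correct.
Under (R1)--(R3), with probability at least $1-\alpha$, the sign is declared at every horizon where $|S_2-S_1|\ge A\rho$. Here $\rho$ is computed at that horizon with $\ell=\lceil\ln(2N/\alpha)\rceil$.
This gives a test of $S_1=S_2$ that does not rely on proportional hazards, a need expressed in \cite{LGG}.

If net survival or the copula varies between strata, such as age classes, our results apply within each stratum.
The product of the statistics $Q$ over strata has expectation at most one when $(H_0)$ holds in each of them.

\paragraph{Equivalent times}
The size of a difference can be reported on the time scale.
Fix $t_1$ and let $t^*$ satisfy $S_2(t^*)=S_1(t_1)$.
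For instance, $t^*$ may be the time at which the second group falls to the five-year net survival of the first.

Take a grid $0<s_0<\dots<s_N$ of constant step $r$, and run both one-sided tests with horizons $(t_1,s_k)$.
Let $\underline t$ be the largest grid point such that $S_2(s_k)\le S_1(t_1)$ is rejected for all $s_k\le\underline t$, or $0$ if there is none.
Let $\overline t$ be the smallest grid point such that $S_2(s_k)\ge S_1(t_1)$ is rejected for all $s_k\ge\overline t$, or $\infty$ if there is none.

\begin{proposition}[Confidence interval]\label{prop:time}
Under $\Hs$, $\Prob(\underline t\le t^*\le\overline t)\ge1-2\alpha$.
Suppose also that, for each pair of horizons $(t_1,s_k)$, conditions \textup{(R1)--(R3)} hold, $\rho\le r$, and $|S_2(s_k)-S_2(t^*)|\ge\sigma|s_k-t^*|$ for a fixed $\sigma>0$.
Then, for all $x>0$ with $[t^*-xr,\,t^*+xr]\subset[s_0,s_N]$,
\[
\Prob\big(\overline t-\underline t>2(x+1)r\big)\le a'e^{-c\sigma x/16},
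\]
where $a'$ depends only on $c$, $\lambda$, $\sigma$ and $\alpha$.
\end{proposition}

Suppose that $\omega$ is bounded below over a fixed window of horizons with $t^*$ in its interior. Proposition~\ref{prop:designs}(i) and a union bound then allow $r$ of order $n^{-1/2}$.
Under the conditions above, $t^*$ is thus located at the parametric rate without any knowledge of the copula.

\paragraph{Incorrect life tables}
Patients may have a different other-cause mortality from the general population \cite{Rubio}.
Suppose that $\Hs$ holds with $v_i(s)$ replaced by $\psi(s,v_i(s))$, where $\psi$ is unknown, common to all patients, and non-decreasing in its second argument.
This covers an unknown multiplier of the population hazard, whether it is fixed or a random frailty with a common law.

Take $t_1=t_2$.
Call the cohort \emph{$m$-interlaced} if there are disjoint sets $H_0,\dots,H_{\ell m}$, each with $m$ patients from each group, such that $z_i\le z_j$ for all $i\in H_{b-1}$ and $j\in H_b$.
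Here the $z_i$ are still read from the incorrect tables.

\begin{proposition}[Ranks suffice]\label{prop:ranks}
In an $m$-interlaced cohort, compute $Q$ with the blocks $I_{1,b}=H_b\cap G_1$ and $I_{2,b}=H_{b-1}\cap G_2$.
Then Theorems~\ref{thm:level} and~\ref{thm:power} hold for every such $\psi$, with $\rho$ replaced by $1/(m+1)$ and with \textup{(R1)--(R3)} referring to the true survival probabilities.
In the setting of Section~\ref{sec:designs} with $\omega>0$, the cohort is $m$-interlaced for $m=\lfloor\sqrt{\omega n/(4\ell)}\rfloor$ with probability tending to one.
\end{proposition}

With overlapping groups, the parametric rate therefore requires only that the life tables rank the patients correctly at each time.

\section{Discussion}\label{sec:discussion}

Under $\Hs$, net survival can be compared without specifying the dependence between death causes.
The level of the comparison is guaranteed in finite samples. Under (R1)--(R3), its best possible precision is determined, up to a constant, by the number of patients who can be matched on expected survival.
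The overlap scale also tells an analyst, before any outcome is examined, whether the cohort can support such a comparison.

The model has real restrictions.
The groups must share their copula, and Theorem~\ref{thm:lower}(ii) shows that some assumption of this kind is needed.
Within a group or stratum, net survival must not vary with the covariates.
We compare the curves, and estimate neither them nor the copula. In particular we do not address the convergence of the plug-in estimator, which \cite{LGG} leaves open.

The optimality is one of rates.
The constant $A$ given by our proof is very large, the test is conservative, and we report no numerical study. A version with sharper constants would be valuable for small cohorts.
Finally, the least favourable models concentrate the excess deaths near the horizon.
If excess hazards are bounded and the difference persists over an interval, other times may carry further information, and we do not claim that $\rho$ remains sharp when the groups fail to overlap.
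Finding the detection boundary in that smaller model is a natural next problem.

\appendix
\section{Proofs and secondary statements}\label{apx}

\subsection{Decomposition of the relay estimators}

Fix a block $I\subset G_g$ of size $m$ and a direction. Let $\widehat S$ be the corresponding estimator, and put
\[
t=t_g,\qquad p^-=\min_{i\in I}p_i(t),\qquad p^+=\max_{i\in I}p_i(t).
\]

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Give patient $i$ the \emph{value} $\varphi_i(s)=1/p_i(s)$ at time $s$.
If $p_i(s)=0$, set $\varphi_i(s)=0$. Such a patient is almost surely dead at $s$, and then neither holds nor receives weight.
In the upward relay, give the reserve the value $0$.
In the downward relay there is nothing to prove if $p^-=0$, so we assume $p^->0$ and give the reserve the value $1/p^-$.

By \eqref{eq:p}, $p_i(s)$ is a non-decreasing function of $v_i(s)$ within the block.
Each upward transfer thus goes to a smaller or equal value, and each downward transfer to a larger or equal value.
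Let $J\ge0$ be the sum, over all transfers, of the weight moved times the absolute difference of values.

Condition on all the $C_i$, which does not change the joint law of the $O_i$.
Let $s_1<\dots<s_{k_*}$ be their distinct values in $[0,t)$, and put $s_0=0$ and $s_{k_*+1}=t$.
Let $W_i^0=1$, and let $W_i^k$ be the weight of $i$ just after the transfers at $s_k$. It is zero if $i$ has died or been censored.
These weights are measurable with respect to the $\sigma$-field $\mathcal G_k$ generated by the censoring times and the indicators $\I{O_j>s_l}$, $l\le k$.

Consider the sum of weight times value, over the patients and the reserve.
It starts at $m$. Between $s_k$ and $s_{k+1}$, before the transfers at $s_{k+1}$, it changes by
\[
\xi_k=\sum_{i\in I}W_i^k\big(\I{O_i>s_{k+1}}\varphi_i(s_{k+1})-\varphi_i(s_k)\big).
\]
Given $\mathcal G_k$, the patients with positive weight survive beyond $s_{k+1}$ independently, with probabilities $p_i(s_{k+1})/p_i(s_k)$.
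Hence $\Ex(\xi_k\mid\mathcal G_k)\le0$, with equality if $p^->0$.
With $M=\sum_k\xi_k$, the final sum $\Phi$ is
\begin{equation}\label{eq:dec}
\Phi=m+M-J\quad\text{(upward)},\qquad\Phi=m+M+J\quad\text{(downward)}.
\end{equation}
Every unit of weight counted in $m\widehat S$ has a final value whose inverse lies in $[p^-,p^+]$, and no other weight contributes to $\Phi$. Therefore
\begin{equation}\label{eq:sandwich}
p^-\Phi\le m\widehat S\le p^+\Phi.
\end{equation}
Since $\Ex\Phi\le m$ in the upward relay and $\Ex\Phi\ge m$ in the downward relay, the lemma follows.
\end{proof}

\subsection{Accuracy of the relay estimators}

Assume (R1) and (R2), and rescale time so that $t=1$.
On $[0,1)$ each $C_i$ then has hazard and density at most $\lambda$.
Almost surely, a censoring time in $[0,1)$ coincides with no other censoring or death time.

\begin{lemma}[Martingale term]\label{lem:M}
We have $\Ex M=0$ and $\Ex M^2\le c^{-2}e^{3\lambda}m$.
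\end{lemma}

\begin{proof}
Let $w_i(s)$ be one plus the total weight received by $i$ up to time $s$, and let $Z(s)=\sum_{i\in I}w_i(s)^2$.
While $i$ is at risk, $w_i(s)$ is the current weight of $i$. In particular $w_i\le m$.

If $i$ is censored at $s$, with set of recipients $\mathcal R_i(s)$, then $Z$ increases by
\[
\sum_{j\in\mathcal R_i(s)}\Big(\frac{2w_iw_j}K+\frac{w_i^2}{K^2}\Big)\le2w_i^2+\frac1K\sum_{j\in\mathcal R_i(s)}w_j^2,
\]
where the weights are taken just before $s$.
Each $j$ belongs to $\mathcal R_i(s)$ for at most $K$ patients $i$ at risk.
The sum of these potential increases over all $i$ at risk is thus at most $3Z(s-)$.

Conditionally on all the $O_j$, the potential increases are predictable, and each patient is censored with intensity at most $\lambda$.
Hence $\Ex Z(s)\le m+3\lambda\int_0^s\Ex Z(y)\,dy$, and Gronwall's lemma gives $\Ex Z(1)\le me^{3\lambda}$.

Since $p^-\ge c>0$, the $\xi_k$ are martingale differences given the censoring times, and
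\[
\Ex(\xi_k^2\mid\mathcal G_k)=\sum_i(W_i^k)^2\,\varphi_i(s_k)\big(\varphi_i(s_{k+1})-\varphi_i(s_k)\big).
\]
Each $\varphi_i$ is non-decreasing and at most $1/c$, and $W_i^k\le w_i(1)$.
Summing over $k$ gives $\Ex M^2\le c^{-2}\Ex Z(1)$.
\end{proof}

The next lemma is the key step.
A \emph{cut} is a deterministic measurable family $(L_s)_{s<1}$, where $L_s\subset I$ is an initial segment of the order at time $s$.
Its \emph{flux} $F$ is the total weight transferred, at any time $s<1$, from a patient in $L_s$ to a patient outside $L_s$ or to the reserve.

\begin{lemma}[Flux through a cut]\label{lem:flux}
Let $q=ce^{-\lambda}$ and $K\ge8\lambda/q$. For every cut, and whatever the block size and the successive orders,
\[
\Ex F\le Ke^{8\lambda/q}.
\]
\end{lemma}

\begin{proof}
Call $j$ a \emph{stayer} if $O_j>1$ and $C_j\ge1$.
Patients are stayers independently, each with probability at least $q$, and a stayer is at risk at all times $s<1$.

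A \emph{chain} is a sequence of distinct patients $i_0,\dots,i_k$, with $k\ge0$.
By Definition~\ref{def:relay}, the weight of a patient $i$ at censoring is the sum of $K^{-k}$ over the chains ending at $i_k=i$ in which each $i_l$, $l<k$, has passed a share to $i_{l+1}$.
Such a chain contributes at most $K^{-k}$ to $F$.

Fix times $0\le y_0<\dots<y_k<1$.
Say that a chain is \emph{admissible} at these times if $i_l$ precedes $i_{l+1}$ at time $y_l$ for all $l<k$, and $i_k\in L_{y_k}$.
An admissible chain has $k+1$ \emph{gaps}:
\begin{itemize}
\item for $l<k$, gap $l$ is the set of patients strictly between $i_l$ and $i_{l+1}$ in the order at time $y_l$;
\item gap $k$ is the set of patients of $L_{y_k}$ who follow $i_k$ at time $y_k$.
\end{itemize}
A chain can contribute to $F$ only if its censoring times $y_l=C_{i_l}$ are increasing and below $1$, it is admissible at these times, and every gap contains fewer than $K$ stayers.
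Indeed, $K$ stayers in a gap would leave no share to pass beyond it.

Let $n_l\ge1$ be one plus the size of gap $l$.
For fixed times, $n_k$ determines $i_k$, then $n_{k-1}$ determines $i_{k-1}$, and so on.
The map from admissible chains to $(n_0,\dots,n_k)$ is therefore injective.

The largest gap contains at least $\max_ln_l-1-k$ patients outside the chain, and they are independent of the censoring times of the chain.
Let $N_K$ be the number of independent trials, with success probability $q$, needed for $K$ successes.
Given $C_{i_l}=y_l$ for all $l$, the probability that every gap has fewer than $K$ stayers is at most
\[
\Prob\big(N_K>\max_ln_l-1-k\big)=\Prob\big(\max_ln_l\le N_K+k\big).
\]
The sum of this bound over all positive integers $n_0,\dots,n_k$ equals $\Ex(N_K+k)^{k+1}$.
The censoring times of a chain have joint density at most $\lambda^{k+1}$, and the set of increasing times has volume $1/(k+1)!$. Thus
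\[
\Ex F\le\sum_{k\ge0}\frac{\lambda^{k+1}}{K^k}\,\frac{\Ex(N_K+k)^{k+1}}{(k+1)!}.
\]
Put $\beta=4\lambda/K$, so that $\beta\le q/2\le1/2$.
We have $x^{k+1}/(k+1)!\le\beta^{-(k+1)}e^{\beta x}$ for $x\ge0$, and $e^{\beta k}\le2^k$. Moreover
\[
\Ex e^{\beta N_K}=\Big(\frac q{q-1+e^{-\beta}}\Big)^K\le\Big(1-\frac\beta q\Big)^{-K}\le e^{2\beta K/q}=e^{8\lambda/q}.
\]
It follows that $\Ex F\le Ke^{8\lambda/q}\sum_{k\ge0}2^k4^{-(k+1)}\le Ke^{8\lambda/q}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
All values, including that of the reserve, lie in $[0,1/c]$.
For $x\in(0,1/c)$ define a cut by
\[
L_s^x=\{i:\varphi_i(s)>x\}\quad\text{(upward)},\qquad L_s^x=\{i:\varphi_i(s)\le x\}\quad\text{(downward)},
\]
and let $F^x$ be its flux.
A transfer is counted in $F^x$ whenever $x$ lies strictly between the values of its origin and its destination.
Hence $J\le\int_0^{1/c}F^x\,dx$, and Lemma~\ref{lem:flux} gives
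\[
\Ex J\le c^{-1}Ke^{8\lambda/q}.
\]

By the Lipschitz property of $\Cop$, we have $p^+-p^-\le2h$ and $|p^--\Cop(u_g,z)|\le h$.
Since $\Phi\le m/c$, equations \eqref{eq:dec} and \eqref{eq:sandwich} yield
\[
e=\frac{p^-M}m+e',\qquad|e'|\le\frac Jm+\frac{3h}c.
\]
As $\Ex M=0$, we get $|\Ex e|\le\Ex|e'|$.
As $|e|\le1$, we also have
\[
e^2\le|e|\frac{|M|}m+|e'|\le\frac{e^2}2+\frac{M^2}{2m^2}+|e'|,
\]
so that $e^2\le M^2/m^2+2|e'|$. With Lemma~\ref{lem:M},
\[
|\Ex e|+\Ex e^2\le\frac{c^{-2}e^{3\lambda}+3c^{-1}Ke^{8\lambda/q}}m+\frac{9h}c.\qedhere
\]
\end{proof}

\subsection{Level and power}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
By Lemma~\ref{lem:sign}, the inequality $u_2\le u_1$ and the two properties of copulas,
\[
\Ex D_{b,K}\le\Cop\Big(u_2,\max_{j\in I_{2,b}}z_j\Big)-\Cop\Big(u_1,\min_{i\in I_{1,b}}z_i\Big)-d_b\le0.
\]
For fixed $K$, the $D_{b,K}$ involve disjoint sets of patients and are independent.
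They lie in $[-2,1]$, so the factors of $Q_K$ are positive and $\Ex Q_K\le1$.
The coefficients $1/(K(K+1))$ sum to less than one, whence $\Ex Q\le1$. Markov's inequality concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
We shall take $a\ge K_0$.
If $m<K_0$, then $\gamma/\rho\le K_0$ and the bound is trivial.
Assume $m\ge K_0$, take $K=K_0$ and write $D_b=D_{b,K}$.

Let $h_b$ be the range of the $z_i$ over $I_{1,b}\cup I_{2,b}$, so that $d_b\le h_b$.
The ranges of the blocks $I_{1,b}$ sum to at most $1$, and paired patients are within $1/m$ of each other. Hence
\begin{equation}\label{eq:width}
\sum_{b=1}^{\ell m}h_b\le1+2\ell\le3\ell.
\end{equation}
Let $\zeta_b$ be the value $z_i$ of any patient in batch $b$, and put $\delta_b=\Cop(u_2,\zeta_b)-\Cop(u_1,\zeta_b)$.
By (R3), $c\gamma\le\delta_b\le1$.
Write $D_b=\delta_b+e_b$. Applying Lemma~\ref{lem:acc} to both blocks gives
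\[
|\Ex e_b|+\Ex e_b^2\le a_2(h_b+1/m),\qquad a_2=6a_1+4.
\]
For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Therefore
\begin{align*}
\Ex\Big(1+\frac{D_b}4\Big)^{-1}
&\le1-\frac{\delta_b}4+\frac{\delta_b^2}8-\frac{1-\delta_b}4\,\Ex e_b+\frac{\Ex e_b^2}8\\
&\le1-\frac{c\gamma}8+\frac{a_2}4\Big(h_b+\frac1m\Big).
\end{align*}
By independence and \eqref{eq:width}, $\Ex Q_K^{-1}\le\exp\{\ell(a_2-cm\gamma/8)\}$.

If $Q<1/\alpha$, then $Q_K<K(K+1)e^{\ell}$.
Apply Markov's inequality to $Q_K^{-1}$ and use $m\ge1/(2\rho)$.
This gives the stated bound with
\[
a=\max\big\{K_0,\ 1+a_2+\ln(K_0(K_0+1))\big\}.
\]
For $\gamma\ge A\rho$, the bound is at most $e^{-\ell}\le\alpha$.
\end{proof}

\subsection{Lower bound}

We use the Bretagnolle--Huber inequality: two laws with Kullback--Leibler divergence $\kappa$ are at total variation distance at most $\sqrt{1-e^{-\kappa}}$ \cite[Section 2.4]{Tsybakov}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
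\emph{A family of models.}
Let $\theta:[0,1]\to[1/2,1/2+\gamma]$ be $(\gamma/\varepsilon)$-Lipschitz.
Put $u=\theta(1)$, and let $f$ be the almost everywhere derivative of $v\mapsto v\theta(v)$.
Then $\int_0^1f=u$ and
\[
|f-u|\le\gamma+\gamma/\varepsilon\le\eta/4,\qquad\min(u,1-u)\ge3/8.
\]
In particular $0\le f\le1$.

Let $V$ be uniform on $[0,1]$ and, given $V$, let $Y$ be Bernoulli with parameter $f(V)$.
Given $(V,Y)$, let $U$ be uniform on $(0,u)$ if $Y=1$ and on $(u,1)$ if $Y=0$.
Then $U$ is uniform, so the distribution function of $(U,V)$ is a copula $\Cop_\theta$.
Its density is $f(v)/u$ on $\{U<u\}$ and $(1-f(v))/(1-u)$ on $\{U>u\}$, and so lies in $[1-\eta,1+\eta]$.
If $\theta$ is constant, then $\Cop_\theta=\Pi$.

Fix $0<w<\min(t_1,t_2)$.
Let $S_g$ decrease linearly from $1$ to $u$ on $[t_g-w,t_g]$, and from $u$ to $0$ on $[t_g,t_g+w]$.
From independent copies of $(U,V,Y)$, define for $i\in G_g$
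\[
E_i=\inf\{s:S_g(s)\le U_i\},\qquad P_i=\inf\{s:v_i(s)\le V_i\},\qquad C_i=\infty.
\]
Then \eqref{eq:model} holds with the copula $\Cop_\theta$, and $S_g(t_g)=u$.
Moreover, $E_i=t_g+(2Y_i-1)w\chi_i$, where $\chi_i$ is uniform on $[0,1]$ and independent of $(V_i,Y_i)$.

\emph{What the data reveal.}
Let $O_i'=P_i$ if $P_i\le t_g$, and $O_i'=E_i$ otherwise.
Then $O_i=O_i'$ unless $|P_i-t_g|\le w$.
By continuity of the $v_i$, the probability that this happens for some $i$ tends to zero with $w$, and it does not depend on $\theta$.

The law of $P_i$ does not depend on $\theta$.
Given $P_i>t_g$, that is $V_i<z_i$, the variable $Y_i$ is Bernoulli with parameter $z_i^{-1}\int_0^{z_i}f=\theta(z_i)$.
The law of $O_i'$ thus depends on $\theta$ only through this Bernoulli variable.

For the alternative, use the constant function $u_g$ in group $g$, where $u_1=1/2$ and $u_2=1/2+\gamma$.
This is a model of $\mathcal M_1(\gamma)$.
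For the null, use the same function $\theta$ in both groups. This is a model of $\mathcal M_0(\eta)$.
Bounding the Kullback--Leibler divergence between Bernoulli laws by the $\chi^2$ divergence, the divergence of the null law of $(O_i')_i$ from its alternative law satisfies
\begin{equation}\label{eq:KL}
\kappa\le\sum_g\sum_{i\in G_g}\frac{(\theta(z_i)-u_g)^2}{u_g(1-u_g)}\le\frac{64}{15}\sum_g\sum_{i\in G_g}(\theta(z_i)-u_g)^2.
\end{equation}

\emph{Choice of $\theta$.}
Take $\mu(\varepsilon)$ disjoint pairs at distance at most $\varepsilon$, and set these $2\mu(\varepsilon)$ patients aside.
By maximality, any two remaining patients from different groups are at distance more than $\varepsilon$.
Let $\mathcal Z$ be the set of values $z_i$ of the remaining patients of $G_1$, and put
\[
\theta(v)=\tfrac12+\gamma\min\{1,\operatorname{dist}(v,\mathcal Z)/\varepsilon\},
\]
where the distance to an empty set is infinite.
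Then $\theta(z_i)=u_g$ for every remaining patient of $G_g$, and \eqref{eq:KL} gives $\kappa\le9\gamma^2\mu(\varepsilon)$.
The two error probabilities of any test sum to at least one minus the total variation distance between the laws of the data.
The Bretagnolle--Huber inequality and the limit $w\to0$ prove (i).

For (ii), use under the null $\theta\equiv1/2$ in $G_1$, and $\theta(v)=1/2+\gamma\min\{1,(1-v)/\varepsilon\}$ in $G_2$.
Both functions equal $1/2$ at $v=1$, so the two net survival probabilities agree.
Every patient of $G_g$ has $\theta(z_i)=u_g$, so $\kappa=0$. We conclude as before.
\end{proof}

Taking $\theta\equiv1/2$ in \eqref{eq:KL} gives $\kappa\le\frac{64}{15}\gamma^2|G_2|$, with $\Cop=\Pi$ under both hypotheses.
This justifies the remark on known copulas made after Proposition~\ref{prop:designs}.

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bound follows from Theorems~\ref{thm:level} and~\ref{thm:power}.
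Since $z_i\ge2c$, every model of $\mathcal M_1(\gamma)$ satisfies (R1)--(R3).
By the maximality of $m$ in Definition~\ref{def:rho}, $\mu(\rho)<\ell/\rho^2$.

Apply Theorem~\ref{thm:lower}(i) with $\eta=1$, $\varepsilon=\rho$ and $\gamma=\rho/8$.
As $1-\sqrt{1-x}\ge x/2$, the two worst-case errors sum to at least $\frac12e^{-9\ell/64}$.
This exceeds $2\alpha$, because $\ell\le1+\ln(1/\alpha)$ and $\alpha\le1/10$.
\end{proof}

\subsection{Designs and applications}

\begin{proof}[Proof of Proposition~\ref{prop:designs}]
(i) The lower bound follows from $\mu\le n$.
For the upper bound, let $m'=\lfloor\sqrt{\omega n/(2\ell)}\rfloor$. We may assume $m'\ge1$.
Cut $[0,1]$ into $m'$ intervals of equal length, and let $N_{g,k}$ count the patients of $G_g$ in the $k$-th one.
Then $\mu(1/m')\ge\Sigma$, where $\Sigma=\sum_k\min(N_{1,k},N_{2,k})$.

We have $\sum_k\min(\Ex N_{1,k},\Ex N_{2,k})\ge\omega n$. By the Cauchy--Schwarz inequality, $\sum_k\Ex|N_{g,k}-\Ex N_{g,k}|\le\sqrt{nm'}\le n^{3/4}$.
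Thus $\Ex\Sigma\ge\omega n-2n^{3/4}\ge3\omega n/4$.
Changing one of the $2n$ patients changes $\Sigma$ by at most one, so the bounded differences inequality gives $\Prob(\Sigma<\omega n/2)\le e^{-\omega^2n/16}$.
Outside this event $\mu(1/m')\ge\ell m'^2$, hence $m\ge m'$ and $\rho\le\sqrt{2\ell/(\omega n)}$.

(ii) The number $\mu(\varepsilon)$ is at most the number of patients of $G_1$ within $\varepsilon$ of the common endpoint.
It is at least the smaller of the two numbers of patients, one for each group, within $\varepsilon/2$ of that point.
These counts are binomial.
Hence there are $b_1,b_2>0$ such that, along any sequence of integers $k$ of order $n^{1/3}$, we have $b_1n/k\le\mu(1/k)\le b_2n/k$ with probability tending to one.
The inequality $\mu(1/k)\ge\ell k^2$ then holds at $k=\lfloor(b_1n/\ell)^{1/3}\rfloor$. It fails at $k=\lceil2(b_2n/\ell)^{1/3}\rceil$, and so at every larger $k$.

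(iii) Apply Theorem~\ref{thm:lower}(i) with $\eta=1$ and $\varepsilon=8\gamma<d$, for which $\mu(\varepsilon)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
If $\underline t>t^*$, the hypothesis $S_2(s)\le S_1(t_1)$ has been rejected at the first grid point $s\ge t^*$.
This point is deterministic and the hypothesis is true there, so the probability is at most $\alpha$.
The same argument applies to $\overline t$.

If this hypothesis is rejected at every grid point $s\le t^*-xr$, then $\underline t\ge t^*-(x+1)r$.
Number these points from the right by $j=0,1,\dots$
At the $j$-th one, $\gamma/\rho\ge\sigma(x+j)$.
By Theorem~\ref{thm:power} and $\ell\ge1$, the probability that some of them gives no rejection is at most
\[
\sum_{j\ge0}e^{\ell a}e^{-c\sigma(x+j)/16}=\frac{e^{\ell a}}{1-e^{-c\sigma/16}}\,e^{-c\sigma x/16}.
\]
The other endpoint is treated in the same way.
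\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ranks}]
The proofs of Lemmas~\ref{lem:sign} and~\ref{lem:acc} use the orders only through the monotonicity of $p_i(s)$ along them.
This still holds, since $p_i(s)=\Cop(S_g(s),\psi(s,v_i(s)))$.
Both lemmas therefore apply, with $z_i$ replaced by $\tilde z_i=\psi(t_1,z_i)$.

By interlacing, $d_b=0$ and $\max_{I_{2,b}}\tilde z_j\le\min_{I_{1,b}}\tilde z_i$. The proof of Theorem~\ref{thm:level} is then unchanged.
The ranges of the $\tilde z_i$ over the sets $H_{b-1}\cup H_b$ sum to at most $2\le3\ell$. This replaces \eqref{eq:width}, and the rest of the proof of Theorem~\ref{thm:power} is unchanged.

For the last claim, let $\nu=F_1\wedge F_2$, a measure of mass $\omega$.
Each $z_i$ can be generated so that, with probability $\omega$, it is the quantile of $\nu/\omega$ at an independent uniform level.
Cut the range of levels into $\ell m+1$ equal parts.
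In each group, the number of patients drawn from a given part is binomial, with mean at least $\omega n/(2\ell m)\ge2m$.
By Chernoff's inequality, it is below $m$ with probability at most $e^{-m/4}$.
With probability at least $1-2(\ell m+1)e^{-m/4}$, which tends to one, every part thus contains $m$ patients of each group. These patients form the sets $H_b$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALF} R. Adatorwovor, A. Latouche and J. P. Fine. A parametric approach to relaxing the independence assumption in relative survival analysis. arXiv:2112.04534, 2021.

\bibitem{AK} T. B. Armstrong and M. Koles\'ar. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89:1141--1177, 2021.

\bibitem{CVK} C. Czado and I. Van Keilegom. Dependent censoring based on parametric copulas. \emph{Biometrika} 110:721--738, 2023.

\bibitem{Efron} B. Efron. The two sample problem with censored data. \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability} 4:831--853, 1967.

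\bibitem{GCBG} N. Graff\'eo, F. Castell, A. Belot and R. Giorgi. A log-rank-type test to compare net survival distributions. \emph{Biometrics} 72:760--769, 2016.

\bibitem{HLW} M. Hiabu, S. M. S. Lo and R. A. Wilke. Identifiability and estimation of the competing risks model under exclusion restrictions. arXiv:2309.01465, 2023.

\bibitem{HSBS} R. Hore, J. A. Soloff, R. F. Barber and R. J. Samworth. Testing conditional independence under isotonicity. arXiv:2501.06133, 2025.

\bibitem{LGG} O. Laverny, N. Graff\'eo and R. Giorgi. Non-parametric estimation of net survival under dependence between death causes. arXiv:2502.09273, 2025.

\bibitem{LW} S. M. S. Lo and R. A. Wilke. Identifiability of the sign of covariate effects in the competing risks model. \emph{Econometric Theory} 33:1186--1217, 2017.

\bibitem{Malani} H. M. Malani. A modification of the redistribution to the right algorithm using disease markers. \emph{Biometrika} 82:515--526, 1995.

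\bibitem{Nelsen} R. B. Nelsen. \emph{An Introduction to Copulas}. Second edition, Springer, 2006.

\bibitem{PSE} M. Pohar Perme, J. Stare and J. Est\`eve. On estimation in relative survival. \emph{Biometrics} 68:113--120, 2012.

\bibitem{RR} J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16:285--319, 1997.

\bibitem{Rubio} F. J. Rubio, B. Rachet, R. Giorgi, C. Maringe and A. Belot. On models for the estimation of the excess mortality hazard in case of insufficiently stratified life tables. \emph{Biostatistics} 22:51--67, 2021.

\bibitem{SLW} J.-H. Shih, S. M. S. Lo and R. A. Wilke. Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914, 2026.

\bibitem{Tedesco} L. Tedesco. Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374, 2026.

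\bibitem{Tsiatis} A. Tsiatis. A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences} 72:20--22, 1975.

\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{WR} I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B} 86:1--27, 2024.

\bibitem{ZK} M. Zheng and J. P. Klein. Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika} 82:127--138, 1995.

\end{thebibliography}
\end{document}
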